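\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4}
\usepackage{bm,amssymb,amsmath}
\newcommand{\trace}{\mathop{\rm Tr}\nolimits}
\newcommand{\re}{\mathop{\rm Re}\nolimits}
\newcommand{\im}{\mathop{\rm Im}\nolimits}
\newcommand{\He}{\mathrm{He}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\id}{\openone}
\newcommand{\qed}{\hfill$\square$\par\medskip}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Quantum Tomography with Gaussian Error Bars at Finite Sample Size:\\
a Collective Measurement Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tomographic error bars are commonly computed as if the data were a linear
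function of the state plus Gaussian noise of known covariance. We show that
a collective measurement can make this assumption true, up to a total
variation error $\delta$. Take $N\ge C\epsilon^{-2}\log(1/\delta)$ copies of
an unknown $d$-dimensional state, with $C$ a universal constant, and put
$\kappa=C(d+\log(1/\delta))/\epsilon^2$. Every linear-Gaussian model can then
be realised whose covariance is at least $1+\epsilon$ times the limit set by
Holevo's uncertainty relation, plus $\kappa/N^2$ times the Gram matrix of the
centred observables. Nothing is assumed about the rank, the spectrum or the
approximate location of the state.

This follows from a conversion of the copies into a quantum Gaussian model
whose mean is the state itself. We prove that the excess noise of order
$d/N^2$ in this conversion is unavoidable. We also show that, near a known
state with smallest eigenvalue at least of order $\kappa/(\epsilon N)$, the
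conversion can be reversed at the cost of a factor $1+O(\epsilon)$ in $N$.
The measurements are ideal and act jointly on all copies; we do not give an
efficient circuit for them.
\end{abstract}
\maketitle

\section{Introduction}

The most convenient way to report a tomographic reconstruction is to give a
mean and a covariance matrix. Audenaert and Scheel \cite{as} built a general
reconstruction method on this format. They replace the quantum measurement
by a \textit{linear-Gaussian model},
\be\label{eq:lg}
z_a=\trace\rho O_a+\xi_a,\qquad \bm{\xi}\sim\cN(0,\bm{\Theta}),
\ee
with known observables $O_1,\ldots,O_m$ and known covariance $\bm{\Theta}$.
Within this model a Kalman filter combines data sets without loss, every
expectation value has a normal error bar, and the squared Mahalanobis
distance has a chi-squared distribution.

The replacement is an approximation. Quantum noise is not Gaussian, and its
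size depends on the state that one is trying to find. Both problems are
serious when there are small eigenvalues, and when the $d^2-1$ parameters are
numerous enough for small deviations to accumulate.

Later work has dealt with them in three ways. Rigorous confidence regions
\cite{cr,bk,gk} give up the distribution of the error and keep a bound on
its tail. Quantum local asymptotic normality \cite{kg,yfg,ych,ln} recovers a
Gaussian model in the limit of many copies, in a fixed dimension and near a
given state. Sample-optimal tomography \cite{haah,ow,psw,pstw} works in every
dimension, and controls norms or moments of the error.

In the present work we choose the measurement to fit the model, and ask which
models (\ref{eq:lg}) can be realised on $N$ copies of $\rho$. There is one
well-known obstruction. Put $\tilde O_a=O_a-\trace\rho O_a$ and
\be
\Gamma_{ab}=\trace\rho\,\tilde O_a\tilde O_b,\qquad
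\Xi_{ab}=\trace\tilde O_a\tilde O_b .
\ee
The matrix $\bm{\Gamma}$ is complex, its imaginary part coming from the
commutators. A measurement that is locally unbiased at a full-rank state
$\rho$, within the family of all states, obeys Holevo's uncertainty relation
$\bm{\Theta}\ge\bm{\Gamma}/N$ \cite{holevo}.

We show that this condition is nearly sufficient. If
$N\ge C\epsilon^{-2}\log(1/\delta)$, a single measurement realises
(\ref{eq:lg}), up to total variation error $\delta$, on all states for which
\be\label{eq:cond}
\bm{\Theta}\ge(1+\epsilon)\frac{\bm{\Gamma}}{N}+\kappa\,\frac{\bm{\Xi}}{N^2},
\qquad
\kappa=C\,\frac{d+\log(1/\delta)}{\epsilon^2}.
\ee
The measurement can also choose $\bm{\Theta}$ for itself and report it, so
that no prior knowledge is needed. The guarantee concerns the joint
distribution of all the $z_a$, and $\delta$ can be as small as $e^{-d}$
without changing the order of $\kappa$.

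The method rests on a simple observation. After a random purification
\cite{twz,pstw}, the copies form a coherent state, and $\rho$ is a quadratic
function of its amplitude. We expand this function around a rough estimate.
The linear term is a field quadrature and is already exactly Gaussian. The
quadratic remainder, which an asymptotic analysis would neglect, is the
intensity of the light left over when the estimate is subtracted from the
field. We measure it separately, again with Gaussian noise. That measurement
is wasteful, but the leftover light is so faint that the waste only affects
the last term of (\ref{eq:cond}).

Our results have three restrictions. The copies are independent and
identically prepared. The measurement is collective, so the results do not
validate error bars computed from arbitrary single-copy data. Finally, the
apparatus is ideal, and we have made no attempt to optimise $C$.

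Sec.~\ref{sec:bg} collects the background. In Sec.~\ref{sec:theory} we state
the theorems and construct the measurement and its reverse.
Secs.~\ref{sec:app1} and \ref{sec:app2} contain two applications, and
Sec.~\ref{sec:disc} a comparison with earlier methods. Two lemmas and the
lower bounds are proved in the appendices.

\section{Theoretical Background}\label{sec:bg}

\subsection{Notations}

An asterisk denotes the Hermitian conjugate, and matrix inequalities refer to
the positive semi-definite order. A scalar added to or compared with a matrix
stands for that multiple of $\id$. We write $\|\cdot\|$, $\|\cdot\|_1$ and
$\|\cdot\|_2$ for the operator, trace and Hilbert-Schmidt norms. Two outputs
are \textit{$\delta$-close} if their trace distance is at most $\delta$; for
classical outputs this is the total variation distance. Throughout,
$0<\epsilon,\delta\le1/2$ and logarithms are natural.

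By $G$ we mean a random Hermitian $d\times d$ matrix with density
$\phi(G)\propto\exp(-\trace G^2/2)$. By $W$ we mean a $d\times d$ matrix of
independent centred complex normal entries with $\E|W_{ij}|^2=1$.

Let $M$ be a centred Gaussian $d\times d$ matrix such that $\re u^*Mv$ has
variance at most 1 for all unit vectors $u,v$. This covers $G$, $W$, and any
real orthogonal projection of $W$. The unit sphere has a $1/4$-net of at most
$9^{2d}$ points, so $\Pr(\|M\|>2x)\le9^{4d}e^{-x^2/2}$. Hence
\be\label{eq:norm}
\Pr(\|M\|>9\sqrt{\tau})\le\delta^2
\quad\mbox{for } \tau\ge d+\log(1/\delta).
\ee

\subsection{Poisson Sources and Coherent States}

A \textit{Poisson source} of intensity $X\ge0$ is the state
\be
\omega_X=e^{-\trace X}\bigoplus_{n\ge0}\frac{X^{\otimes n}}{n!}.
\ee
It holds a Poissonian number of copies of $X/\trace X$, as in a continuous
wave experiment. We use the same formula for arbitrary complex matrices $X$.
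Pooling two independent sources and shuffling the copies turns
$\omega_X\otimes\omega_{X'}$ into $\omega_{X+X'}$.

For a complex $d\times d$ matrix $\Psi$, let $|\Psi\rangle$ be the coherent
state of $d^2$ modes with $a_{ij}|\Psi\rangle=\Psi_{ij}|\Psi\rangle$. A beam
splitter maps it to $|\sqrt{t}\,\Psi\rangle|\sqrt{1-t}\,\Psi\rangle$, a
displacement adds a known matrix to $\Psi$, and heterodyning returns
$\Psi+W$. For a matrix $K$ we define the quadrature
\be
q(K)=\sum_{ij}\left(\overline{K_{ij}}\,a_{ij}+K_{ij}\,a_{ij}^*\right).
\ee

Measuring the total photon number and discarding the column index of every
photon turns $|\Psi\rangle$ into $\omega_{\Psi\Psi^*}$. For the opposite
direction we use the \textit{random purification channel} of Tang, Wright and
Zhandry \cite{twz} (see Theorem 1.1 of \cite{pstw}). For every $n$ this is a
channel that maps $\rho^{\otimes n}$, for every $\rho$, to
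$\E\,(|\psi_U\rangle\langle\psi_U|)^{\otimes n}$. Here $U$ is a Haar random
unitary and $\psi_U\in\C^d\otimes\C^d$ is the vector of entries of
$\rho^{1/2}U$. Applying it for each $n$ gives
\be\label{eq:purify}
\omega_X\longmapsto\E\,|X^{1/2}U\rangle\langle X^{1/2}U| ,
\ee
because the random phase of $U$ removes all coherence between photon numbers
on the right-hand side.

\subsection{Quantum Linear-Gaussian Models}

Let $Z$ be a complex-valued bilinear form on a finite-dimensional real vector
space. We write $Z\ge0$ if all matrices $[Z(u_j,u_k)]_{jk}$ are positive
semi-definite. A \textit{Gaussian system} with mean $h$ and two-point function
$Z$ consists of finitely many modes and classical variables, together with
observables $R(u)$. These are linear in $u$, affine in the quadratures and
classical variables, and satisfy
\begin{align*}
[R(u),R(v)]&=2i\im Z(u,v),\\
\langle e^{iR(u)}\rangle&=e^{ih(u)-Z(u,u)/2}.
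\end{align*}
For example, in the state $|\Psi\rangle$ the $q(K)$ have mean
$2\re\trace K^*\Psi$ and two-point function $\trace K^*K'$.

We need two standard facts (\cite{holevo}, Chapter 5). First, a system with
mean zero can be prepared for every $Z\ge0$. Second, a symplectic
transformation, followed by homodyning or discarding the surplus modes,
brings any such system to a standard form. This form has one mode for each
canonical pair among the $R(u)$, and one classical variable for each remaining
direction. The reduction does not involve $h$, so we identify all systems with
the same $h$ and $Z$.

Adding the observables of an independent system with mean zero gives the
\textit{noise rule}: if $Z'-Z\ge0$, then $Z$ can be changed to $Z'$ without
knowing or altering the mean. If $Z'$ is real, the resulting observables
commute, and measuring them gives a classical normal vector with covariance
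$Z'$.

For Hermitian $X$ and $P\ge0$, we denote by $\cG(X,P)$ the Gaussian system
indexed by Hermitian matrices $A$, with
\be
h(A)=\trace XA,\qquad Z(A,B)=\trace PAB .
\ee
For $P=s^2\id$ this is the classical observation $X+sG$. In general each pair
of eigenvectors of $P$ with different eigenvalues carries a displaced thermal
mode, as in the limit models of \cite{kg}. By the noise rule, $\cG(X,P)$ can be
turned into $\cG(X,P')$ whenever $P\le P'$.

\subsection{Young Diagrams}

For a Young diagram $\lambda$ with $n$ boxes and at most $d$ rows, let
$\Pi_\lambda$ project onto the corresponding Schur-Weyl component of
$(\C^d)^{\otimes n}$. An operator that commutes with all permutations and all
$U^{\otimes n}$ is a linear combination of the $\Pi_\lambda$.

When the $\Pi_\lambda$ are measured on $\rho^{\otimes n}$, the first row
$\lambda_1$ is distributed as the length of the longest weakly increasing
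subsequence of $n$ independent letters drawn from the spectrum of $\rho$ (see
\cite{ow}). For $\omega_X$ with $X\le b$, the expected number of such
subsequences of length $k$ is at most
$\binom{k+d-1}{k}b^k/k!\le2^d(2eb/k)^k$. Taking $k=\lceil15b\rceil$, we obtain
for $b\ge d+\log(1/\delta)$
\be\label{eq:row}
\Pr(\lambda_1\ge15b)\le2^de^{-15b}\le\delta^2 .
\ee

\section{Converting Quantum States into Linear-Gaussian Data}
\label{sec:theory}

\subsection{Overview}

Our main result holds for all states at once. In the first two theorems,
$\kappa$ is as in (\ref{eq:cond}) and $C$ is a sufficiently large universal
constant.

\begin{theorem}\label{th:main}
(a) There is an instrument, depending only on $d,\epsilon,\delta$, that takes
a Poisson source and returns a matrix $P>0$ and a quantum system. For every
$X\ge0$, its output on $\omega_X$ is $\delta$-close to an ideal output in
which
\be\label{eq:Pcw}
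X\le P\le(1+\epsilon)X+\kappa
\ee
always holds, and in which the system, conditionally on $P$, is $\cG(X,P)$.

(b) For $N\ge C\epsilon^{-2}\log(1/\delta)$ there is such an instrument on
$N$ copies. For every state $\rho$, the ideal system is $\cG(\rho,P)$, with
\be\label{eq:P}
\frac{\rho}{N}\le P\le(1+\epsilon)\frac{\rho}{N}+\frac{\kappa}{N^2}.
\ee
\end{theorem}

The output is still quantum, so the choice of observables can be made
afterwards. This answers the question of the Introduction.

\begin{theorem}\label{th:lg}
Let $N\ge C\epsilon^{-2}\log(1/\delta)$. For any Hermitian $O_1,\ldots,O_m$
and any real covariance matrix $\bm{\Theta}$ there is a measurement on $N$
copies whose outcome is $\delta$-close to (\ref{eq:lg}) for every state $\rho$
that satisfies (\ref{eq:cond}).
\end{theorem}

Near a known state whose eigenvalues are well above $d/N$, the conversion
loses almost nothing.

\begin{theorem}\label{th:rev}
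There is a universal constant $C'$ with the following property. Let
$\tau\ge d+\log(1/\delta)$, and let $\rho_0$ be a known state with
$N\rho_0\ge C'\tau/\epsilon^3$. Then there are channels
\begin{align}
\rho^{\otimes N}&\longmapsto\cG(\rho,(1+\epsilon)\rho_0/N),\label{eq:fw}\\
\cG(\rho,(1-\epsilon)\rho_0/N)&\longmapsto\rho^{\otimes N},\label{eq:bw}
\end{align}
each with error at most $\delta$ on all states of the form
\be\label{eq:nbhd}
\rho=\rho_0+S\rho_0+\rho_0S,\quad S=S^*,\quad N\|S\rho_0S\|\le\tau .
\ee
\end{theorem}

No condition is placed on gaps or ratios between the eigenvalues of $\rho_0$.
The dependence on the dimension is optimal in the following sense.

\begin{theorem}\label{th:low}
Let $c=1/7200$ and $\delta\le1/10$, and let $d$ exceed a universal constant.

(a) For $N\ge\sqrt d$, no instrument satisfies Theorem \ref{th:main}(b) with
(\ref{eq:P}) replaced by $P\le2\rho/N+cd/N^2$, even on states of rank two.

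(b) For $\rho_0=\id/d$, $\tau\ge d$ and $N\le cd^2$, no channel performs
(\ref{eq:fw}) with error $\delta$ on all the states (\ref{eq:nbhd}).
\end{theorem}

Theorem \ref{th:low} is proved in Appendix \ref{app:low}. For Theorems
\ref{th:main} and \ref{th:rev} it suffices to bound the error by a constant
multiple of $\delta$, since rescaling $\delta$ and $\tau$ only changes $C$ and
$C'$.

\subsection{Sources of Bounded Intensity}\label{sec:faint}

We start with a crude conversion, in which the noise is the same on all matrix
entries and the constants are poor.

\begin{proposition}\label{prop}
Let $b\ge d+\log(1/\delta)$.

(a) For $\sigma=17\sqrt b$, there is a measurement whose outcome on $\omega_X$
is $2\delta$-close to $X+\sigma G$ for all $0\le X\le b$.

(b) For $\sigma=\sqrt b/34$, there is a channel whose output on the classical
input $X+\sigma G$ is $2\delta$-close to $\omega_X$ for all $b/2\le X\le b$.
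\end{proposition}

We first solve both problems exactly with operators that need not be positive,
and then cut away a part that contains all the negativity. For classical
models this strategy has been developed by Lou, Bresler and Pananjady
\cite{lbp}.

Define the operator Hermite polynomials
\be
H_n(A)=\E\,(A+iG)^{\otimes n}.
\ee
For Hermitian $A$ they are Hermitian and commute with the $\Pi_\lambda$. For a
Hermitian matrix $y$, put
\begin{align}
M_y&=\phi(y)\bigoplus_n\sigma^{-n}H_n(\sigma+y),\\
\Lambda_y&=\E\,\omega_{\sigma(y+iG)}\nonumber\\
&=e^{-\sigma\trace y-d\sigma^2/2}
\bigoplus_n\frac{\sigma^n}{n!}H_n(\sigma+y).
\end{align}
The last equality is the Gaussian shift $G\to G-i\sigma$. The same polynomials
appear in both formulas, so one positivity statement serves for both.

\begin{lemma}\label{lem:pos}
If $\lambda$ has $n$ boxes and $A\ge2\sqrt{\lambda_1+d}$, then
$\Pi_\lambda H_n(A)\ge0$.
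\end{lemma}

The threshold involves only the first row, which can be $d$ times smaller than
$n$. This is what makes $\kappa$ linear in $d$.

To control the part that is cut away, let $\gamma$ be the distribution of
$y=X/\sigma+G$. For real $f\in L^2(\gamma)$, with norm $\|f\|_\gamma$, define
block by block
$$
M(f)=\int f(y)M_y\md y,\qquad \Lambda(f)=\int f(y)\Lambda_y\md\gamma(y).
$$
On Hermitian operators that are block diagonal in $n$ we use the semi-inner
product
$$
\langle T,T'\rangle_X=\trace[T\omega_X^{1/2}T'\omega_X^{1/2}].
$$
Its seminorm obeys $\|T\|_X^2\le\trace\omega_XT^2$, with equality if $T$
commutes with $\omega_X$.

\begin{lemma}\label{lem:con}
(a) If $0\le X\le\sigma^2$, then $M(1)=\id$,
$\trace\omega_XM(f)=\int f\md\gamma$, and $\|M(f)\|_X\le\|f\|_\gamma$.

(b) If $X\ge\sigma^2$, then $\Lambda(1)=\omega_X$,
$\trace\Lambda(f)=\int f\md\gamma$, and
$|\trace T\Lambda(f)|\le\|T\|_X\|f\|_\gamma$ for bounded $T$. In particular,
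$\|\Lambda(f)\|_1\le\|f\|_\gamma$.
\end{lemma}

The lemmas are proved in Appendices \ref{app:pos} and \ref{app:con}.

\medskip
\noindent\textit{Proof of Proposition \ref{prop}.}
Call $\lambda$ short if $\lambda_1<15b$, and let $\Pi$ be the sum of the
$\Pi_\lambda$ over the finitely many short diagrams. Let
$\Omega=\{y:\sigma+y\ge8\sqrt b\}$. By Lemma \ref{lem:pos}, $\Pi M_y\ge0$ and
$\Pi\Lambda_y\ge0$ for $y\in\Omega$. In both parts of the Proposition
$\sigma+X/\sigma\ge17\sqrt b$, so (\ref{eq:norm}) and (\ref{eq:row}) give
\be
\gamma(\Omega^c)\le\delta^2,\qquad\trace\omega_X(\id-\Pi)\le\delta^2 .
\ee

(a) The set $\Omega$ is unitarily invariant, so
$M(1_\Omega)=\sum_\lambda c_\lambda\Pi_\lambda$, with numbers $c_\lambda$ that
do not depend on $X$. Put
$$
T=\sum_{\lambda\ \rm short}\frac{\Pi_\lambda}{\max(1,c_\lambda)} .
$$
The operators $TM_y$, $y\in\Omega$, are positive and integrate to at most
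$\id$. We complete them to a POVM by assigning the remainder to $y=0$.

Since $M(1_{\Omega^c})=\sum_\lambda(1-c_\lambda)\Pi_\lambda$, and
$1-1/x\le x-1$ for $x\ge1$, Lemma \ref{lem:con}(a) gives
$$
\|\id-T\|_X^2\le\delta^2+\|M(1_{\Omega^c})\|_X^2\le2\delta^2 .
$$
The probability of an outcome in a Borel set $E$ is therefore at least
\begin{align*}
\langle T,M(1_{E\cap\Omega})\rangle_X
&\ge\gamma(E\cap\Omega)-\|\id-T\|_X\\
&\ge\gamma(E)-\delta^2-\sqrt2\,\delta\ \ge\ \gamma(E)-2\delta .
\end{align*}
We report $\sigma y$.

(b) Divide the input by $\sigma$ to obtain $y\sim\gamma$, and let
$t(y)=\trace\Pi\Lambda_y$. If $y\in\Omega$ and $t(y)>0$, prepare the state
$\Pi\Lambda_y/t(y)$. Otherwise prepare any fixed state. By Lemma
\ref{lem:con}(b),
$$
\int f\,(1-t)\md\gamma=\trace(\id-\Pi)\Lambda(f)\le\delta\|f\|_\gamma
$$
for all $f$, so $\|1-t\|_\gamma\le\delta$. The average prepared state thus
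differs from $\Pi\Lambda(1_\Omega)$ by at most $\delta+\delta^2$ in trace
norm. Moreover,
$$
\omega_X-\Pi\Lambda(1_\Omega)=(\id-\Pi)\omega_X+\Pi\Lambda(1_{\Omega^c})
$$
has trace norm at most $\delta^2+\delta$. The trace distance is at most
$\delta+\delta^2\le2\delta$.
\qed

\subsection{Arbitrary Sources}\label{sec:null}

We now prove Theorem \ref{th:main}. Put
$$
\eta=\epsilon/4,\quad b=81(d+\log(1/\delta)),\quad\sigma=17\sqrt b .
$$

\subsubsection{Setup phase}
Apply (\ref{eq:purify}). We condition on the amplitude $\Psi=X^{1/2}U$, which
is unknown to us and satisfies $\Psi\Psi^*=X$. Split the field into three
independent beams,
$$
|\sqrt\eta\,\Psi\rangle\,|\sqrt\eta\,\Psi\rangle\,
|\sqrt{1-2\eta}\,\Psi\rangle .
$$

\subsubsection{Heterodyne phase}
Heterodyne the first beam and divide the outcome by $\sqrt\eta$. This gives
the estimate $V=\Psi+W/\sqrt\eta$. By (\ref{eq:norm}), $WW^*\le b$ except with
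probability $\delta^2$. We condition on a value of $W$ with this property.
Expanding $(V-\Psi)(V-\Psi)^*$ gives the exact identity
\be\label{eq:key}
X=\Psi V^*+V\Psi^*-VV^*+WW^*/\eta .
\ee

\subsubsection{Nulling phase}
Displace the second beam by $-\sqrt\eta\,V$. Its state becomes $|{-W}\rangle$,
which we turn into the Poisson source $\omega_{WW^*}$. However bright the
original source was, this one has intensity at most $b$. Proposition
\ref{prop}(a) yields a matrix $Y$ that is $2\delta$-close to $WW^*+\sigma G$.
Under our conditioning, $Y$ is independent of the third beam.

\subsubsection{Recombination phase}
With $q$ the quadratures of the third beam, define
\begin{align}
R(A)&=\frac{q(AV)}{\sqrt{1-2\eta}}-\trace AVV^*+\frac{\trace AY}{\eta},\\
P&=\frac{VV^*}{1-2\eta}+\frac{\sigma^2}{\eta^2}.
\end{align}
The instrument returns $P$ and the system $R$, in standard form.

Suppose that $Y$ equals $WW^*+\sigma G$ exactly. Then $R$ is a Gaussian
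system. As $2\re\trace(AV)^*\Psi=\trace A(\Psi V^*+V\Psi^*)$, its mean is
$\trace XA$, by (\ref{eq:key}). Its two-point function is
$$
\frac{\trace(AV)^*BV}{1-2\eta}+\frac{\sigma^2}{\eta^2}\trace AB=\trace PAB .
$$
So the system is $\cG(X,P)$. This depends on $\Psi$ and $W$ only through $X$
and $P$, and therefore remains true when we condition on $P$ alone.

It remains to bound $P$. For any matrices $\Psi$ and $\Delta$,
\be\label{eq:young}
\pm(\Psi\Delta^*+\Delta\Psi^*)\le\eta\,\Psi\Psi^*+\Delta\Delta^*/\eta .
\ee
With $\Delta=W/\sqrt\eta$ this gives
$$
(1-\eta)X-b/\eta^2\le VV^*\le(1+\eta)(X+b/\eta^2).
$$
Since $\eta\le1/8$ and $\sigma^2=289b$, we find
$X\le P\le(1+4\eta)X+291b/\eta^2$, which is (\ref{eq:Pcw}). The total error is
at most $\delta^2+2\delta$. This proves part (a).

For part (b), let $N_0=N/(1+\epsilon/3)$ and draw a Poisson number with mean
$N_0$. It exceeds $N$ with probability at most
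$e^{-\epsilon^2N_0/27}\le\delta$. Otherwise we keep that many copies. The
result is $\delta$-close to $\omega_{N_0\rho}$. Apply part (a) with
$\epsilon/3$ in place of $\epsilon$, and divide $R$ by $N_0$ and $P$ by
$N_0^2$. As $(1+\epsilon/3)^2\le1+\epsilon$, we obtain (\ref{eq:P}).
\qed

\noindent\textbf{Remarks.}
\begin{enumerate}
\item In \cite{as} the variance of a count is estimated by adding a
pseudocount to it. The term $\kappa$ in (\ref{eq:Pcw}) plays the same role,
in every direction of Hilbert space at once.
\item By the pooling rule, part (a) also applies to a Poisson source whose
intensity drifts deterministically. The mean is then the accumulated
intensity.
\end{enumerate}

\subsection{Reading out a Classical Model}\label{sec:read}

\noindent\textit{Proof of Theorem \ref{th:lg}.}
Apply Theorem \ref{th:main}(b) and consider the ideal output. To make use of
the exact constraint $\trace\rho=1$, put $o_a=\trace PO_a/\trace P$. The
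observables $R(O_a-o_a)+o_a$ have means $\trace\rho O_a$ and the known
two-point matrix
$$
Z_{ab}=\trace P(O_a-o_a)(O_b-o_b).
$$
For $\bm{x}\in\C^m$ and $A=\sum_ax_aO_a$ we have
$$
\bm{x}^*\bm{Z}\bm{x}=\min_{o\in\C}\trace P(A-o)^*(A-o).
$$
Choosing $o=\trace\rho A$ and using (\ref{eq:P}) gives
\be\label{eq:Z}
\bm{Z}\le(1+\epsilon)\bm{\Gamma}/N+\kappa\,\bm{\Xi}/N^2 .
\ee
Whenever $\bm{Z}\le\bm{\Theta}$, we raise $\bm{Z}$ to $\bm{\Theta}$ by the
noise rule and measure the resulting commuting observables. Otherwise we
report 0. Under (\ref{eq:cond}) the second case never occurs for the ideal
output.
\qed

\subsection{Reversing the Conversion}

\noindent\textit{Proof of Theorem \ref{th:rev}.}
Put $\eta=\epsilon/4$. By (\ref{eq:young}), the states (\ref{eq:nbhd}) satisfy
$\rho\le(1+\eta)\rho_0+\tau/(\eta N)$. Theorem \ref{th:main}(b), with $\eta$
in place of $\epsilon$, gives
$$
NP\le(1+\eta)^2\rho_0+O(\tau/(\eta^2N))\le(1+\epsilon)\rho_0
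$$
if $C'$ is large enough. The noise rule then yields (\ref{eq:fw}).

For (\ref{eq:bw}), we first build a coherent state that is correct to first
order, and then compensate the second-order term. Let $Q=N\rho_0$. Regard the
$d\times d$ matrices as a real space with inner product $\re\trace K^*K'$.
Write $K=K_\parallel+K_\perp$ for the orthogonal decomposition with respect to
the subspace $\{AQ^{1/2}:A=A^*\}$, and $K_\parallel=A_KQ^{1/2}$. Orthogonality
means that $K_\perp Q^{1/2}+Q^{1/2}K_\perp^*=0$. The random matrix
$$
\Delta=(1+\eta)SQ^{1/2}+W_\perp/\sqrt\eta
$$
therefore always satisfies
\be\label{eq:lin}
\Delta Q^{1/2}+Q^{1/2}\Delta^*=(1+\eta)N(\rho-\rho_0).
\ee

We claim that the mixture of the coherent states
$|\sqrt{1+\eta}\,\Delta\rangle$ can be prepared from the given system $R$. In
that mixture the observables $q(K)/\sqrt{1+\eta}$ are Gaussian, with mean
$(1+\eta)N\trace A_K(\rho-\rho_0)$ and two-point function
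$$
Z'(K,K')=\frac{\trace K^*K'}{1+\eta}
+\frac2\eta\re\trace K_\perp^*K'_\perp .
$$
The observables $(1+\eta)N[R(A_K)-\trace\rho_0A_K]$ have the same mean. Their
two-point function is $Z(K,K')=\alpha\trace K_\parallel^*K'_\parallel$, where
$$
\alpha=(1+\eta)^2(1-4\eta)\le1/(1+2\eta).
$$
Given matrices $K_j$ and complex coefficients $x_j$, put
$u=\sum x_jK_{j\parallel}$, $v_1=\sum(\re x_j)K_{j\perp}$,
$v_2=\sum(\im x_j)K_{j\perp}$ and $v=v_1+iv_2$. The Hermitian form of $Z'$
takes the value
\begin{multline*}
\frac{\|u+v\|_2^2}{1+\eta}+\frac2\eta(\|v_1\|_2^2+\|v_2\|_2^2)\\
\ge\frac{\|u+v\|_2^2}{1+\eta}+\frac{\|v\|_2^2}{\eta}
\ge\frac{\|u\|_2^2}{1+2\eta},
\end{multline*}
by the Cauchy-Schwarz inequality, while that of $Z$ is $\alpha\|u\|_2^2$. So
$Z'-Z\ge0$, and the noise rule proves the claim.

Condition on $\Delta$. By (\ref{eq:norm}) and (\ref{eq:nbhd}),
$\eta\Delta\Delta^*\le100\tau$ except with probability $\delta^2$. Split the
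field into $|\Delta\rangle|\sqrt\eta\,\Delta\rangle$. Displace the first beam
by $Q^{1/2}$ and turn it into a Poisson source. By (\ref{eq:lin}) its
intensity is
\be\label{eq:int}
Q+(1+\eta)N(\rho-\rho_0)+\Delta\Delta^* .
\ee

Turn the second beam into a Poisson source as well, and apply Proposition
\ref{prop}(a) with $b=100\tau$. Up to error $2\delta$ we obtain
$Y=\eta\Delta\Delta^*+170\sqrt\tau\,G$. Put $b'=(34\cdot170)^2\tau/\eta^2$.
Then $b'-Y/\eta$ is distributed as $(b'-\Delta\Delta^*)+\sqrt{b'}\,G/34$, and
$\Delta\Delta^*\le b'/2$. From it, Proposition \ref{prop}(b) prepares a source
of intensity $b'-\Delta\Delta^*$, with a further error $2\delta$.

For large $C'$ we have $\eta Q\ge b'$, so we can also prepare a source of the
known intensity $\eta Q-b'$. Pooling these two sources with (\ref{eq:int})
gives the intensity $(1+\eta)N\rho$, whatever the value of $\Delta$. The
pooled source holds at least $N$ copies of $\rho$, except with probability
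$e^{-\eta^2N/3}\le\delta$. We return the first $N$.
\qed

\section{Application 1: Error Bars on the Complete State}\label{sec:app1}

In this Section and the next, $N\ge C\epsilon^{-2}\log(1/\delta)$, and we
describe the ideal output of Theorem \ref{th:main}(b). Every probability in
the actual experiment differs from its ideal value by at most $\delta$, for
every state $\rho$.

Work in an eigenbasis of $P$, with eigenvalues $p_i$, and put
$\theta_{ij}=\max(p_i,p_j)$. For every complex matrix $A$ we have
$\trace PA^*A\le\sum\theta_{ij}|A_{ij}|^2$. The noise rule therefore produces
a Hermitian matrix $z$ with entries $\rho_{ij}+\sqrt{\theta_{ij}}\,G_{ij}$.
The Kalman update for the constraint $\trace\rho=1$ gives the reconstruction
\be
\hat\rho=z-(\trace z-1)\,P/\trace P .
\ee
This update projects the error orthogonally, in the Mahalanobis metric, onto
the traceless matrices. Hence
\be
\sum_{ij}|\hat\rho_{ij}-\rho_{ij}|^2/\theta_{ij}\ \sim\ \chi^2_{d^2-1},
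\ee
and every observable $A$ has the error
$\trace A(\hat\rho-\rho)\sim\cN(0,\sigma_A^2)$ given $P$, with the known
variance
\begin{align*}
\sigma_A^2&=\sum_{ij}\theta_{ij}|A_{ij}|^2-\frac{(\trace PA)^2}{\trace P}\\
&\le\min_{o\in\mathbb{R}}\left[\frac{2(1+\epsilon)}{N}\trace\rho(A-o)^2
+\frac{2\kappa}{N^2}\|A-o\|_2^2\right].
\end{align*}
Thus the chi-squared ellipsoid and the normal error bars have their nominal
coverage, for pure states too. Intersecting the ellipsoid with the physical
set leaves its coverage unchanged. Since the whole error distribution is
known, a confidence radius in any other norm can be found by sampling Gaussian
matrices.

The reconstruction is also sample-optimal. Given $P$, we have
$\E\|\hat\rho-\rho\|_1^2\le d\sum\theta_{ij}\le2d^2\trace P$. For fixed
$\epsilon$ and $\delta$ this is $O(d^2/N+d^4/N^2)$. Trace-norm accuracy
$\beta\le1$ therefore takes $O(d^2/\beta^2)$ copies, the optimal order
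\cite{haah,ow}.

Finally, if $\rho\le r$ is known (one can always take $r=1$), raising $P$ to a
scalar gives the observation
$$
\rho+sG,\qquad s^2=(1+\epsilon)r/N+\kappa/N^2 .
$$
Any estimator or test designed for a matrix in Gaussian white noise can thus
be run on quantum data, with its failure probability changed by at most
$\delta$.

\section{Application 2: The Holevo Bound at Finite Sample Size}
\label{sec:app2}

Suppose that the expectation values of $O_1,\ldots,O_m$ are wanted, and that
errors are weighted by a real matrix $\bm{L}>0$. For a completely unknown
state the Holevo bound is $C_H/N$, where
$$
C_H=\min\{\trace\bm{L\Theta}:\ \bm{\Theta}\mbox{ real},\
\bm{\Theta}\ge\bm{\Gamma}\}.
$$
In Sec.~\ref{sec:read}, choose the real $\bm{\Theta}\ge\bm{Z}$ that minimises
$\trace\bm{L\Theta}$, and report it with the outcome. This requires only $P$.
Conditionally on $\bm{\Theta}$ the outcome follows (\ref{eq:lg}). Since
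$\bm{\Xi}$ is real, (\ref{eq:Z}) shows that for every state
\be
\trace\bm{L\Theta}\le(1+\epsilon)\frac{C_H}{N}
+\frac{\kappa}{N^2}\trace\bm{L\Xi}.
\ee
If $N\rho\ge\kappa/\epsilon$, then $\kappa\bm{\Xi}/N\le\epsilon\bm{\Gamma}$,
and hence
\be
\trace\bm{L\Theta}\le(1+2\epsilon)\,C_H/N .
\ee
The Holevo bound is thus reached to within a factor $1+2\epsilon$, with a
Gaussian error of known covariance, as soon as $N\lambda_{\min}(\rho)$ is of
order $(d+\log(1/\delta))/\epsilon^3$. This sample size is the same for all
observables and all weights.

\section{Discussion}\label{sec:disc}

\subsection{Comparison to other Methods}

The closest earlier results are the theorems on strong local asymptotic
normality of Gu\c{t}\u{a} and Kahn \cite{kg}. They give channels in both
directions for fixed $d$, near a state with non-degenerate spectrum, with an
error that decays as a power of $N$. Low-rank states are treated in \cite{ln},
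and asymptotic attainment of the Holevo bound in \cite{yfg,ych}. Recently,
Ning \cite{ning} has given explicit finite-sample bounds on the distance
between the outcome of a collective measurement and a Gaussian, on a ball
around a known full-rank state.

Unlike \cite{kg}, we concede a factor $1+\epsilon$ in the variance. In return,
Theorem \ref{th:main} is uniform over the whole state space, its error is
exponentially small, and its excess noise has the optimal order in $d$. Theorem
\ref{th:rev} has the last two features, but it is local and needs full rank.

The unbiased estimators of Pelecanos, Spilecki, Tang and Wright
\cite{psw,pstw} work for all states and sample sizes. Their second moments
also consist of a term of order $1/N$ and a term of order $1/N^2$. The
coefficient of the latter is at most the rank of $\rho$, which can be better
than our $\kappa$. Theorem \ref{th:low}(a) shows that no such improvement is
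possible when the entire error matrix is required to be Gaussian.

Several of our ingredients are borrowed. Random purification was brought into
tomography in \cite{pstw}, and Zhou \cite{zhou} has used it to attain the
Holevo bound asymptotically. Making observables commute by adding a Gaussian
ancilla goes back to Holevo \cite{holevo}. Subtracting an estimate from a
field before counting photons is a familiar device; see \cite{null} for its
use in estimation. What we add is the exact splitting (\ref{eq:key}), together
with a Gaussian measurement of its remainder.

\subsection{Computational Resources}

Random purification has a circuit of polynomial size \cite{pstw}, and most of
the other steps are linear optics. The exceptions are the two maps of
Proposition \ref{prop}. They are given by explicit formulas, but we do not
know whether they can be implemented in time polynomial in $N$ and $d$.

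The classical output of Application 1 is small. Its covariance matrix is
determined by $P$, and takes $d^2$ numbers to store instead of $d^4$.

\section{Conclusion}

We have shown that, with collective measurements, the linear-Gaussian model of
tomography can be realised to exponential accuracy at finite sample size. The
admissible covariances are those allowed by the uncertainty relation, up to a
factor $1+\epsilon$ and the term $\kappa\bm{\Xi}/N^2$. Within these limits, a
mean and a covariance matrix describe the reconstruction error completely, for
every state.

Two questions remain open: whether the nulling phase has an efficient circuit,
and how far $\kappa$ can be reduced when only a few observables are wanted.

\appendix

\section{Proof of the positivity lemma}\label{app:pos}

Let $L=\lambda_1+d$ and $a=2\sqrt L$. We denote the ordinary Hermite
polynomials by $\He_\ell(x)=e^{-\partial_x^2/2}x^\ell$. Their zeros are the
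eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal
entries $\sqrt1,\ldots,\sqrt{\ell-1}$. So $\He_\ell>0$ on $[a,\infty)$ for
$\ell\le L$.

\medskip
\noindent\textbf{Statement.} \textit{A non-zero combination of $k$ distinct
Hermite polynomials of degree at most $L$ has at most $k-1$ zeros in
$[a,\infty)$, counted with multiplicity.}
\medskip

Zero counts of this kind are classical (cf.\ \cite{ks}); we include the
argument. The case $k=1$ has just been noted. For $k\ge2$, let
$f=\sum_jc_j\He_{\ell_j}$, with all $c_j\neq0$, have $r$ zeros in
$[a,\infty)$. Put $u=\He_{\ell_1}$ and
$$
w=e^{-x^2/2}(uf'-u'f)=e^{-x^2/2}u^2\,(f/u)' .
$$
By Rolle's theorem $w$ has at least $r-1$ zeros there. As $w$ also vanishes at
infinity, $w'$ has at least $r-1$ zeros too. Hermite's differential equation
gives
$$
w'=e^{-x^2/2}\,u\sum_{j\ge2}c_j(\ell_1-\ell_j)\He_{\ell_j}.
$$
By induction $r-1\le k-2$, which proves the Statement.

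Next we treat scalar arguments. The operator $H_k(x\id)$ commutes with
permutations and with all $U^{\otimes k}$. Hence
$$
H_k(x\id)=\sum_\nu h_\nu(x)\Pi_\nu,\qquad
h_\nu(x)=\frac{\E\,s_\nu(x+iG)}{s_\nu(\id)},
$$
where $s_\nu$ is the Schur polynomial. Each $h_\nu$ is a real monic
polynomial. In terms of the eigenvalues $x_i$ of its argument,
$s_\nu=\det[x_i^{\ell_j}]/\mathcal V$, with $\ell_j=\nu_j+d-j$ and
$\mathcal V=\prod_{i<j}(x_i-x_j)$.

Averaging a polynomial over the shift $iG$ amounts to applying
$e^{-\nabla^2/2}$, with $\nabla^2$ the Laplacian on Hermitian matrices. On
unitarily invariant functions,
$\nabla^2=\mathcal V^{-1}\sum_i\partial_i^2\,\mathcal V$ \cite{iz}. The
average of $s_\nu$ is therefore $\det[\He_{\ell_j}(x_i)]/\mathcal V$. Letting
all $x_i$ tend to $x$ shows that $h_\nu$ is a non-zero multiple of the
Wronskian of $\He_{\ell_1},\ldots,\He_{\ell_d}$.

If $\nu\subseteq\lambda$, all $\ell_j$ are at most $L$. A zero of the
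Wronskian in $[a,\infty)$ would give a non-zero combination of $d$ Hermite
polynomials with a zero of order $d$, which the Statement excludes. Since
$h_\nu$ is monic, $h_\nu(a)>0$.

Now write $A=a+B$ with $B\ge0$. Expanding the tensor power over subsets $I$ of
the $n$ factors gives
$$
H_n(A)=\sum_I\sum_\nu h_\nu(a)\,\Pi_\nu^{I}\otimes B^{\otimes I^c},
$$
where $\Pi_\nu^I$ acts on the factors in $I$. By the branching rule for the
symmetric group, $\Pi_\nu^I\Pi_\lambda=0$ unless $\nu\subseteq\lambda$. All
remaining terms are positive semi-definite, so
$\Pi_\lambda H_n(A)\Pi_\lambda\ge0$.
\qed

\section{Proof of the contraction lemma}\label{app:con}

We use exponential vectors, as in the standard proof that second quantisation
preserves contractions \cite{janson}. For Hermitian $J$, let
$$
e_J(y)=\exp\left[\trace J(y-X/\sigma)-\trace J^2/2\right].
$$
These functions span a dense subspace of $L^2(\gamma)$, with $e_0=1$ and
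$\int e_Je_{J'}\md\gamma=\exp\trace JJ'$. For Hermitian $B$, let
$$
\cE(B)=e^{-\trace XB}\bigoplus_n(\id+B)^{\otimes n}.
$$
Summing the exponential series gives
\be\label{eq:gram}
\langle\cE(B),\cE(B')\rangle_X=\exp\trace[BX^{1/2}B'X^{1/2}].
\ee

If $G'$ is an independent copy of $G$, the distribution of $G'+iG$ is
invariant under multiplication by a phase. Hence $\E F(A+G'+iG)=F(A)$ whenever
$F$ is a polynomial in the matrix entries, or such a polynomial times the
exponential of a linear function. Now
$e_J(y)\phi(y)=e^{-\trace JX/\sigma}\phi(y-J)$, and $e_J\md\gamma$ is the
distribution of $X/\sigma+J+G'$. Therefore
$$
M(e_J)=\cE(J/\sigma),\qquad\Lambda(e_J)=\omega_{X+\sigma J}.
$$
Taking $J=0$ gives $M(1)=\id$ and $\Lambda(1)=\omega_X$.

In case (a) put $\Phi(f)=M(f)$. In case (b) put
$\Phi(f)=\omega_X^{-1/2}\Lambda(f)\,\omega_X^{-1/2}$, so that
$\Phi(e_J)=\cE(\sigma X^{-1/2}JX^{-1/2})$. By (\ref{eq:gram}),
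$\langle\Phi(e_J),\Phi(e_{J'})\rangle_X=\exp g(J,J')$, where
$$
g(J,J')=\begin{cases}
\sigma^{-2}\trace[JX^{1/2}J'X^{1/2}]&\mbox{in (a)},\\
\sigma^{2}\trace[JX^{-1/2}J'X^{-1/2}]&\mbox{in (b)}.
\end{cases}
$$
In either case the hypothesis on $X$ gives $0\le g(J,J)\le\trace J^2$. By the
Schur product theorem the kernel
$$
e^{\trace JJ'}-e^{g(J,J')}=e^{g(J,J')}\left(e^{\trace JJ'-g(J,J')}-1\right)
$$
is positive semi-definite. This says that $\|\Phi(f)\|_X\le\|f\|_\gamma$ on
the span of the $e_J$.

Each block of $\Phi(f)$ is continuous in $f\in L^2(\gamma)$, because its
kernel relative to $\gamma$ is a polynomial times the exponential of a linear
function. Fatou's lemma, applied to the sum over blocks, extends the
inequality to all $f$. The identity
$\langle\id,\Phi(f)\rangle_X=\int f\md\gamma$ holds for the $e_J$ and now
extends by continuity. This proves (a). For (b), note that
$\trace T\Lambda(f)=\langle T,\Phi(f)\rangle_X$, and use the Cauchy-Schwarz
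inequality and $\|T\|_X\le\|T\|$.
\qed

\section{Proof of the lower bounds}\label{app:low}

\begin{lemma}\label{lem:low}
Let $D$ be sufficiently large, and let $k$ be a binomial random variable with
mean at most $\sqrt D/2$. No measurement on $k$ copies of an unknown unit
vector $v\in\C^D$ has an outcome $y$ that is $1/10$-close to $30vv^*+G$ for
all $v$. Here $G$ has size $D$.
\end{lemma}

\noindent\textit{Proof.}
Suppose that there is such a measurement, and draw $v$ uniformly. Let $E$ be
the event that $\|y\|$ and $|\trace y|$ are both at most $10\sqrt D$. In the
Gaussian model the probability of $E$ tends to 1, by (\ref{eq:norm}), and
$v^*yv\sim\cN(30,1)$. For the actual outcome and large $D$ it follows that
\be\label{eq:500}
\E\left[(v^*yv)^2\,1_E\right]\ge0.8\cdot27^2>500 .
\ee

Given $k$ and $y$, the posterior density of $v$ is proportional to
$\langle v^{\otimes k}|F|v^{\otimes k}\rangle$ for some $F\ge0$. Work in an
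eigenbasis of $y$ and average over the phases of the components $v_i$. What
remains is a non-negative combination of monomials $\prod_i|v_i|^{2f_i}$ with
$\sum f_i=k$. So the vector $(|v_i|^2)_i$ follows a mixture of Dirichlet
distributions with parameters $f_i+1$.

Under each of them $|v_i|^2$ has mean $(f_i+1)/(k+D)$. The mean of $v^*yv$ is
then at most $(|\trace y|+k\|y\|)/D$ in absolute value, and its variance is at
most $\|y\|^2/(k+D+1)$. Consequently
$$
\E\left[(v^*yv)^2\,1_E\right]\le100\left(1+\frac{\E(1+k)^2}{D}\right)\le200
$$
for large $D$, which contradicts (\ref{eq:500}).
\qed

\noindent\textit{Proof of Theorem \ref{th:low}.}
For a known state $\rho_0$, let $\rho_v=(1-t)\rho_0+t\,vv^*$. We can prepare
$\rho_v^{\otimes N}$ from a binomial number of copies of $v$, with mean $Nt$.

(a) Let $\rho_0$ be pure, and let $v$ range over its orthogonal complement, of
dimension $D=d-1$. Put $t=\sqrt D/(2N)\le1/2$ and $s=t/30$. Run the supposed
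instrument on $\rho_v^{\otimes N}$, and keep only the $R(A)$ with $A$ supported
on that complement. They form the system $\cG(t\,vv^*,P')$, where $P'$ is the
compression of $P$. For large $d$,
$$
P'\le\frac{\sqrt D+cd}{N^2}\le\frac{D}{3600N^2}=s^2 .
$$
The noise rule gives $t\,vv^*+sG$, up to error $\delta$. Dividing by $s$
contradicts Lemma \ref{lem:low}.

(b) Put $D=d$, $s^2=2/(dN)$ and $t=30s$. For large $d$ we have $t\le1$, and
$N\le cd^2$ gives $Nt\le\sqrt d/2$. The state $\rho_v$ has the form
(\ref{eq:nbhd}) with $S=(dt/2)(vv^*-\id/d)$, since
$N\|S\rho_0S\|\le Ndt^2/4=450\le\tau$. The channel (\ref{eq:fw}) and the noise
rule would give $\rho_v+sG$. Subtracting $(1-t)\rho_0$ and dividing by $s$
again contradicts Lemma \ref{lem:low}.
\qed

\end{document}
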